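# Sharp Convergence Orders for the Nearest Solution in the Quadratic Penalty Method with Convex Polynomial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a solvable convex program that has Lagrange multipliers, a linear objective, and convex polynomial constraints of degrees $d_j$. Each of its optimal points lies within $O(K^{-\gamma})$ of the optimal set of the quadratic penalty problem, where $K$ is the least penalty coefficient and $\gamma=\prod_{d_j\ge4}2/(d_j-1)$. Examples with linearly independent constraint gradients attain this exponent for every list of even degrees $d_j\ge 4$. The worst exponent for $n$ variables and degree at most $d$ is also found, up to a factor depending only on $d$.

This note concerns the distance from an optimal point of the problem

$$\max\{(c,x)\mid f_j(x)\le0,\ j=1,\dots,l\}$$

to the optimal set of the problem in which some or all of the constraints are replaced by quadratic penalties with coefficients $K_j\ge K$. Eremin [1] showed that, for regular problems, the error in the objective and the constraint violations are $O(1/K)$. For the optimal points he obtained convergence when the optimal set is bounded, and the order $1/K$ when the constraints are linear (his Corollaries 2 and 3; cf. [2]). We determine how far the last estimate extends to convex polynomial constraints.

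The order $1/K$ is classical for nonlinear problems under second-order nondegeneracy conditions [3]. Without such conditions one can combine Eremin's estimates with error bounds for convex quadratic [4] or convex polynomial [5–7] systems. The best general bound known to us is that of Yi, Li and Pong [7]. For degrees at most $d$ and a bounded optimal set, it gives the exponent $d^{-\min\{l+1,n\}}$, valid for every solution of the penalty problem. Attainment and qualitative continuity of solutions of perturbed convex polynomial programs are treated in [8, 9].

Here we estimate the *nearest* solution of the penalty problem, and hence its solution whenever that is unique. The exponents are much larger than those given by error bounds. Quadratic constraints cost nothing, however degenerate they are. A constraint of degree $d\ge4$ costs the factor $2/(d-1)$ in the worst case. In terms of the dimension, the worst exponent for quartic constraints has order $2^{-n/2}$ rather than $4^{-n}$, and for higher degrees it depends on the largest multiple of 4 below $d$.

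## I. Dependence on the degrees

**Problem C.** Find $\max(c,x)$ subject to $f_j(x)\le0$ $(j=1,\dots,l)$, where $f_j$ is a convex polynomial of degree $d_j$ on $R^n$. A linear equation is written as two inequalities.

Split the indices into a nonempty set $S_0$ and its complement $S$. Let $K_j>0$ $(j\in S_0)$ and $K=\min K_j$.

**Problem C₁.** Find the supremum of

$$F(x)=(c,x)-\sum_{S_0}K_j\,[f_j^+(x)]^2,\qquad f^+=\max\{f,0\},$$

on $M=\{x\mid f_j(x)\le0,\ j\in S\}$.

Denote by $\widetilde m$ and $\widetilde M$ the optimal value and optimal set of C, and by $X(\mathbf K)$ the optimal set of C₁. We assume that C is solvable and has multipliers $u_j\ge0$:

$$\widetilde M\ne\emptyset,\qquad (c,x)-\widetilde m\le\sum u_jf_j(x)\quad(x\in R^n).\tag{1}$$

For a solvable problem, Slater's condition suffices for this.

Call $\alpha>0$ *admissible* if $X(\mathbf K)\neq\emptyset$ for all sufficiently large $K$ and, for each $\tilde x\in\widetilde M$,

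$$\operatorname{dist}(\tilde x,X(\mathbf K))=O(K^{-\alpha})\qquad(K\to\infty).$$

The constant may depend on the problem and on $\tilde x$, but not on the vector $\mathbf K$. Below, $a\lesssim b$ means $a\le\mathrm{const}\cdot b$ with a positive constant independent of the limiting parameter.

**Theorem 1.**

1) *Under condition (1), the number*
$$\gamma=\prod_{j:\ d_j\ge4}\frac2{d_j-1}$$
*is admissible. The empty product equals 1.*

2) *For any even $d_1,\dots,d_l\ge4$ there is a problem C in $2l$ variables with these degrees and the following properties. It satisfies (1), it has a unique optimal point $\tilde x$, and its constraint gradients at $\tilde x$ are linearly independent. For every $S_0\ni1$ and all sufficiently large $K$, problem C₁ has a unique solution $\bar x(\mathbf K)$, and*
$$|\bar x(\mathbf K)-\tilde x|\gtrsim K_1^{-\gamma}.$$

### Proof of assertion 1)

**a) Reduction to a curve.** Translate so that $\tilde x=0$ and $\widetilde m=0$. Let $\mathcal F$ consist of $-(c,x)$ and those $f_j$ that vanish at 0. For $t>0$, call $x$ *$t$-minimal* if $f(x)\le t$ for all $f\in\mathcal F$ and there is no $y$ with

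$$|y|<|x|,\qquad f(y)\le\max\{f(x),-t\}\quad(f\in\mathcal F).$$

Let $D(t)$ be the supremum of the norms of $t$-minimal points. We claim that $\alpha>0$ is admissible whenever $D(t)=O(t^\alpha)$ as $t\to0$ for each $\tilde x$.

Take $x\in M$ with $F(x)\ge F(0)=0$, and put $v_j=f_j^+(x)$. By (1),

$$K|v|^2\le(c,x)\le|u||v|.$$

Thus $(c,x)$ and all $v_j$ lie in $[0,t]$, where $t=(1+|u|)^2/K$. Let $y$ be the solution of least norm of

$$(c,y)\ge(c,x),\qquad f_j(y)\le v_j\quad(f_j\in\mathcal F).$$

It is $t$-minimal, so $|y|\le D(t)$. For large $K$ it therefore satisfies the constraints inactive at 0. Hence $y\in M$ and $F(y)\ge F(x)$. It follows that $F$ attains its supremum over $M$ in the ball of radius $D(t)$, which proves the claim.

We use two standard facts [11]: a semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic function of small $t>0$ either vanishes identically or is asymptotic to a nonzero multiple of a power of $t$.

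Unless $D$ vanishes near 0, choose a semialgebraic curve of $t$-minimal points with $|x(t)|\ge\frac12\min\{D(t),1\}$. Take its limiting direction $e_1$, project the curve onto $e_1^\perp$, and repeat. This gives

$$x(t)=\sum_{i=1}^q\xi_i(t)e_i,\qquad \xi_i(t)\sim b_it^{\alpha_i},\quad b_i>0,\quad\alpha_1<\dots<\alpha_q,$$

with orthonormal $e_i$ and $q\le n$. It suffices to prove $\alpha_1\ge\gamma$.

For a given $i$ put

$$V_i=\operatorname{span}(e_1,\dots,e_i),\qquad p=\sum_{\mu\le i}\xi_\mu e_\mu,\qquad s=x-p.$$

If a linear map $L$ does not vanish on $V_i$, the first nonzero term of $Lp$ dominates the others. Thus

$$|Lp|\gtrsim t^{\alpha_i},\qquad\text{whereas}\qquad |s|=o(t^{\alpha_i}).\tag{2}$$

Say that $f\in\mathcal F$ *blocks* $i$ if $f$ is not invariant under translations along $V_i$ and, for all small $t$,

$$f(x)\ge-t,\qquad(\nabla f(x),p)\le0.$$

Every $i$ is blocked by some $f$. Indeed, all the signs involved are constant for small $t$. If no $f$ blocked $i$, then $y=x-\tau p$ with small $\tau>0$ would contradict $t$-minimality.

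**b) Inequalities for a convex polynomial.** Let $f\in\mathcal F$ have degree $d$. Write

$$f(x)=(a,x)+r(x),\qquad a=\nabla f(0),\qquad H=\nabla^2f(0).$$

Then $r\ge0$. If $r(e)=0$, then $r$ vanishes on $[0,e]$, hence on the line through $0$ and $e$. By convexity it is constant on every parallel line. So $N=\{r=0\}$ is a subspace, $r$ is invariant along $N$, and $HN=0$.

For convex polynomials $\varphi$ of one variable and degree at most $d$, the quantities

$$\int_0^1\tau\varphi''\,d\tau,\qquad\int_0^1(1-\tau)\varphi''\,d\tau,\qquad\sum_{k\ge2}\frac{|\varphi^{(k)}(0)|}{k!}$$

are comparable, since they are the values of three norms of $\varphi''$ on a finite-dimensional space. Compare the first two for $\varphi(\tau)=f(s+\tau p)$. With some $\eta>0$ and for arbitrary vectors $s,p$, we get

$$(\nabla f(s+p),p)\ge\Delta+\eta\,[\Delta-(\nabla f(s),p)],\qquad\Delta=f(s+p)-f(s).\tag{3}$$

Comparing the last two along lines through 0 gives

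$$r(p)\gtrsim(Hp,p)\gtrsim|Hp|^2,\qquad r(\tau e)\gtrsim\tau^dr(e)\quad(0\le\tau\le1).\tag{4}$$

Growth of order $d$, as in the last inequality, is known from [5].

We also need, for $|p|,|s|\le1$,

$$(\nabla r(s+p),p)\ge\tfrac12r(p)-|Hp||s|-O(|s|^2|p|).\tag{5}$$

To prove it, put $\psi(z)=(\nabla^2r(z)p,p)\ge0$. For $|z|\le1$,

$$\psi(z)-2\psi(z+s)+\psi(z+2s)=O(|s|^2|p|^2),$$

so $\psi(z+s)\ge\frac12\psi(z)-O(|s|^2|p|^2)$. Now

$$(\nabla r(s+p),p)=(\nabla r(s),p)+\int_0^1\psi(s+\tau p)\,d\tau.$$

Since $\nabla r(s)=Hs+O(|s|^2)$ and $\int_0^1\psi(\tau p)\,d\tau=(\nabla r(p),p)\ge r(p)$, inequality (5) follows.

**c) The curve tends to zero.** Suppose otherwise. Let $i$ be the last index with $\alpha_i\le0$, and let $f$ block it. Then $s\to0$ and $\Delta\ge-o(1)$.

If $V_i\subset N$, then $a\not\perp V_i$ and $(\nabla f(x),p)=\Delta=(a,p)$. By (2) this quantity is bounded away from zero. It is therefore positive, a contradiction.

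If $V_i\not\subset N$, then $\operatorname{dist}(p,N)\ge\varepsilon>0$ by (2). The bracket in (3) equals $r(s+p)-r(s)-(\nabla r(s),p)$. As a function of $p$ it is convex, invariant along $N$, and zero at 0. As $s\to0$ it tends uniformly to the positive function $r$ on the sphere of radius $\varepsilon$ in $N^\perp$. The bracket is thus bounded below by a positive constant, and (3) again gives $(\nabla f(x),p)>0$.

Hence $\alpha_1>0$.

**d) The effect of one constraint.** Let $\alpha_i<1$ and let $f$ block $i$. Put $\sigma=|s|+t=o(t^{\alpha_i})$. Then

$$\Delta\ge-O(\sigma),\qquad(\nabla f(s),p)=(a,p)+O(\sigma).$$

Suppose $a\not\perp V_i$, so that $\sigma=o(|(a,p)|)$. If $(a,p)>0$, then $(\nabla f(x),p)\ge(\nabla f(s),p)>0$. If $(a,p)<0$, then (3) gives $(\nabla f(x),p)>0$. Both are impossible. Since $f$ is not invariant along $V_i$, we conclude that

$$a\perp V_i,\qquad V_i\not\subset N.\tag{6}$$

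Let $m=m(f)\le i$ be the first index with $e_m\notin N$. It depends on $f$ but not on $i$. Put $p'=\sum_{\mu=m}^i\xi_\mu e_\mu$. Then

$$0\ge(\nabla f(x),p)=(\nabla r(s+p'),p').$$

Since $p'/|p'|\to e_m$, (4) gives $r(p')\gtrsim|p'|^d$. By (2), either $Hp'=0$ or $|s|=o(|Hp'|)$. In both cases $|Hp'||s|=o(r(p'))$ by (4). Inequality (5) now yields $|p'|^{d-1}\lesssim|s|^2$. Therefore $i<q$ and

$$\alpha_{m(f)}\ge\frac2{\deg f-1}\,\alpha_{i+1}.\tag{7}$$

As $\alpha_{m(f)}<\alpha_{i+1}$, this forces $\deg f\ge4$.

If $\alpha_1\ge1$, there is nothing to prove. Otherwise apply (7) to the last $i$ with $\alpha_i<1$, for which $\alpha_{i+1}\ge1$. Apply it next to the index $m(f)-1$, and continue until $m=1$. The numbers $m(f)$ strictly decrease, so no polynomial is used twice. Multiplying the inequalities gives $\alpha_1\ge\gamma$. Assertion 1) is proved.

### Proof of assertion 2)

We construct a family that will also serve in Section II. For even $k,d$ with $2\le k\le d-2$, put

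$$g_{k,d}(s,y)=s^k[12+(1-y)^2]+4d\,\rho^d,\qquad\rho=\sqrt{s^2+y^2}.$$

This polynomial is strictly convex. Indeed, with $w=y-1$, the second derivative of $s^kw^2$ in the direction $(\xi,\zeta)$ is

$$2s^{k-2}(s\zeta+kw\xi)^2-k(k+1)s^{k-2}w^2\xi^2.$$

The other terms contribute at least $12k(k-1)s^{k-2}\xi^2+4d^2\rho^{d-2}(\xi^2+\zeta^2)$. For $\rho\le1$ the first summand covers the negative term, because $w^2\le4$. For $\rho\ge1$ the second strictly exceeds it, because $s^{k-2}w^2\le4\rho^{d-2}$. Thus the Hessian is positive definite away from the origin.

Fix $1\le h\le l$ and $\delta=1/20$. The variables are $x_0,\dots,x_l,z_2,\dots,z_h$, so $n=l+h$. Write $g_j=g_{k_j,d_j}(x_{j-1},x_j)$ and set $z_{h+1}=0$. The problem is to maximize $x_0$ subject to

$$\begin{aligned}
f_1&=x_0+g_1+z_2^{d_1}\le0,\\
f_j&=-z_j+g_j+z_{j+1}^{d_j}\le0&&(2\le j\le h),\\
f_j&=-\delta x_{j-h}+g_j\le0&&(h<j\le l).
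\end{aligned}\tag{8}$$

The first constraint gives $x_0\le0$. If $x_0=0$, the constraints successively force all variables to vanish. So the origin is the only optimal point, and (1) holds with $u=(1,0,\dots,0)$. The gradients there are linearly independent, so Slater's condition also holds.

By assertion 1), C₁ has a solution tending to 0 as $K\to\infty$. We work at this solution, with $K$ large. Put $\lambda_j=2K_jf_j^+$ for $j\in S_0$, take Kuhn–Tucker multipliers $\lambda_j$ for $j\in S$, and set $\lambda_j=0$ for $j>l$. Then, for $j\le l$,

$$\lambda_j\ge0,\qquad\lambda_j>0\Rightarrow f_j\ge0,\qquad\lambda_j=0\Rightarrow f_j\le0.\tag{9}$$

Let $A_j$ and $B_j$ be the derivatives of $g_j$ in its first and second arguments. In particular,

$$B_j=-2x_{j-1}^{k_j}(1-x_j)+4d_j^2x_j(x_{j-1}^2+x_j^2)^{d_j/2-1}.$$

The stationarity equations are

$$\lambda_1(1+A_1)=1,\qquad\lambda_{j+1}=d_j\lambda_jz_{j+1}^{d_j-1}\quad(1\le j<h),\tag{10}$$

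$$\lambda_jB_j+\lambda_{j+1}A_{j+1}=\delta\lambda_{j+h}\quad(1\le j\le l).\tag{11}$$

Thus $\lambda_1\ge\frac12$. Since $F\ge0$ at the solution,

$$x_0\ge K_1(f_1^+)^2=\frac{\lambda_1^2}{4K_1}\ge\frac1{16K_1}.\tag{12}$$

Multiply (11) by $x_j$ and sum over $j\ge i$. By (9),

$$\lambda_ix_iB_i+\sum_{j>i}\lambda_j(x_{j-1}A_j+x_jB_j)=\sum_{j\ge i+h}\lambda_j\delta x_{j-h}\le\sum_{j\ge i+h}\lambda_jg_j.$$

Convexity gives $x_{j-1}A_j+x_jB_j\ge g_j\ge0$. Hence $\lambda_ix_iB_i\le0$ for all $i\ge1$.

Suppose $\lambda_j>0$ and $x_{j-1}>0$. If $x_j<0$, then $x_jB_j>0$, which has just been excluded. If $x_j=0$, then $B_j<0$ and the term with $A_{j+1}$ vanishes, contrary to (11). So $x_j>0$ and $B_j\le0$. The formulas for $B_j$ and $g_j$ now give

$$\lambda_j>0,\ x_{j-1}>0\quad\Longrightarrow\quad x_j>0,\quad32x_j^{d_j-1}\le x_{j-1}^{k_j},\quad g_j\le14x_{j-1}^{k_j}.\tag{13}$$

If in addition $B_j\ge-O(x_j^{d_j-1})$, then

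$$x_j\gtrsim x_{j-1}^{k_j/(d_j-1)},\tag{14}$$

because $x_jx_{j-1}^{d_j-2}=o(x_{j-1}^{k_j})$. In particular, under the premises of (13), estimate (14) holds whenever $\lambda_{j+1}=0$, since (11) then forces $B_j=0$. This includes $j=l$.

Let $j<h$, $\lambda_j>0$ and $x_j>0$. If $\lambda_{j+1}=0$, then $z_{j+1}=0$ by (10), so $f_{j+1}>0$, contrary to (9). By induction and (13), all of $\lambda_1,\dots,\lambda_h$, $x_0,\dots,x_h$ and $z_2,\dots,z_h$ are positive.

By (9), $z_j\le g_j+z_{j+1}^{d_j}$. Downward induction with (13) gives $z_j\lesssim x_{j-1}^2$. Equations (10) and (11) then imply, for $j<h$,

$$B_j\ge-d_jz_{j+1}^{d_j-1}A_{j+1}\ge-O(x_j^{d_j-1}).$$

So (14) holds for all $j<h$.

Now take $h=l$ and all $k_j=2$. Then (14) holds for every $j$, and by (12),

$$x_l\gtrsim x_0^\gamma\gtrsim K_1^{-\gamma}.$$

Finally, on $M$ we have

$$F\le x_0-\sum\lambda_jf_j+\sum_{S_0}\frac{\lambda_j^2}{4K_j},$$

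with equality at our solution. The right side is stationary there, and it is strictly concave because all $\lambda_j$ are positive. The solution is therefore unique. The theorem is proved.

**Corollary 1.** *If all constraints are linear or convex quadratic and (1) holds, then $\operatorname{dist}(\tilde x,X(\mathbf K))=O(1/K)$ for every $\tilde x\in\widetilde M$.*

No second-order condition, strict complementarity, uniqueness or boundedness is needed here.

**Corollary 2.** *This estimate can fail for one convex quartic constraint in two variables, even under Slater's condition. The worst order in that case is exactly $K^{-2/3}$.*

## II. Dependence on the dimension

We now fix the number of variables and allow any number of constraints. For even $d\ge4$, let $\Gamma(n,d)$ be the supremum of the numbers that are admissible, for every $S_0$, for all problems in $n$ variables that satisfy (1) and have degrees at most $d$. Put

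$$\Lambda=\begin{cases}2,&d=4,\\ 4\lfloor(d-1)/4\rfloor,&d\ge6.\end{cases}$$

**Theorem 2.** *For even $d\ge4$:*

1) $\Gamma(n,d)\ge d^{-2}\Lambda^{-n/2}$;

2) *if $n\ge6$, then $\Gamma(n,d)\le\Lambda^{-(n-3)/2}$. This bound is given by problems with linearly independent constraint gradients at the optimum, in which C and, for large $K$, C₁ have unique solutions.*

Thus $\Gamma(n,d)^{1/n}\to\Lambda^{-1/2}$. Degrees 6 and 8 have the same limit, as do 10 and 12, and so on.

### Proof of assertion 1)

Return to the curve of Section I, and let $E=\{\alpha_1,\dots,\alpha_q\}$.

**Lemma.** *If $\alpha_i<1/d$, there is $\beta\in E$ with $\beta\le d\alpha_i$ such that $\beta/\alpha_\mu$ is an even integer for some $\mu>i$. If $\beta=d\alpha_i$, there are at least two such $\mu$.*

The proof uses rescaling to a quasi-homogeneous principal part, an idea familiar from Schulz's work on convex hypersurfaces [10].

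Let $f=(a,\cdot)+r$ block $i$. Let $\kappa_\mu$ be the order of the zero of $r(\tau e_\mu)$ at $\tau=0$. It is infinite if $e_\mu\in N$, and otherwise even and at most $d$. Put

$$\beta=\min_\mu\kappa_\mu\alpha_\mu,\qquad T=\{\mu\mid\kappa_\mu\alpha_\mu=\beta\}.$$

By (6), $\beta\le d\alpha_i<1$. Consider

$$P_t(w)=t^{-\beta}r\Big(\sum w_\mu\xi_\mu(t)e_\mu\Big).$$

These nonnegative convex polynomials are uniformly bounded at the coordinate unit vectors and their negatives, hence on the convex hull of those points. So their coefficients are bounded. The coefficient of $w^\nu$ is a constant times $t^{-\beta}\prod\xi_\mu^{\nu_\mu}$. Therefore $P_t$ converges to a nonnegative convex polynomial $P$, all of whose monomials satisfy $\sum\nu_\mu\alpha_\mu=\beta$.

On the $\mu$-th axis, $P$ is a positive multiple of $w_\mu^{\kappa_\mu}$ if $\mu\in T$, and is zero otherwise. As in step b), the zero set of $P$ is a subspace along which $P$ is invariant. This subspace is preserved by $\operatorname{diag}(2^{\alpha_\mu})$, whose eigenvalues are distinct, so it is spanned by coordinate vectors. Consequently $P$ depends only on the $w_\mu$ with $\mu\in T$, and $P(1,\dots,1)>0$.

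Thus $r(x(t))$ has exact order $t^\beta$. Since $|f(x(t))|\le t$ and $\beta<1$, so does $(a,x(t))$. Hence $\beta\in E$.

Put $\varphi(\tau)=P(\tau,\dots,\tau,1,\dots,1)$, with $\tau$ in the first $i$ places. By (6) and blocking,

$$\varphi'(1)=\lim t^{-\beta}(\nabla r(x),p)\le0.$$

If $T$ contained no index greater than $i$, we would have $\varphi(0)=0<\varphi(1)$, and convexity would give $\varphi'(1)>0$. This proves the first statement.

Suppose $\beta=d\alpha_i$ and $T$ contains only one index $\mu>i$. For $m<i$, a finite $\kappa_m$ would give $\kappa_m\alpha_m<\beta$. So by (6), $\kappa_i=d$ and $T=\{i,\mu\}$. A monomial $w_iw_\mu^\nu$ in $P$ would require $\alpha_i=(\kappa_\mu-\nu)\alpha_\mu$, which is impossible for $0<\alpha_i<\alpha_\mu$. Hence $\varphi'(0)=0$. But $\varphi$ is a convex polynomial of degree $d$, so $\varphi'(1)>0$. This contradiction proves the lemma.

Call the numbers $\alpha_\mu$ in the lemma *companions* of $\alpha_i$. Each is at most $(d/2)\alpha_i\le\Lambda\alpha_i$.

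We may assume $\alpha_1<1/d$. By the lemma there is a first index $i_*$ with $\alpha_{i_*}\ge1/d$. We show that, for $5\le i\le i_*$,

$$\alpha_i\le\Lambda^{b/2}\alpha_{i-b}\quad\text{for some }b\in\{2,3,4\}.\tag{15}$$

*Let $d\ge6$.* Since $d\le\Lambda^{3/2}$, we may suppose $\alpha_i>d\alpha_{i-3}$. The lemma applied to $\alpha_{i-3}$ then forces $\alpha_{i-1}=k\alpha_{i-2}$ with $k$ even.

Apply it next to $\alpha_{i-2}$. If some companion is at least $\alpha_i$, then $\alpha_i\le\Lambda\alpha_{i-2}$. Otherwise the only companion is $\alpha_{i-1}$, and for an even $k'$,

$$\alpha_i\le\beta=kk'\alpha_{i-2}<d\alpha_{i-2}.$$

As $kk'$ is a multiple of 4 smaller than $d$, it is at most $\Lambda$. This gives (15).

*Let $d=4$.* The even ratio in the lemma can only be 2. So each $\alpha\in E$ below $1/4$ has a unique companion $\alpha'$, and $\alpha<\alpha'<2\alpha$, $2\alpha'\in E$.

Suppose $\alpha_i>4\alpha_{i-4}$. Let $\alpha'$ be the companion of $\alpha_{i-4}$, and $\alpha''$ that of $\alpha'$. Then

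$$\alpha_{i-4}<\alpha'<\alpha''<2\alpha'<\alpha_i,$$

so $\alpha''=\alpha_{i-2}$ and $2\alpha'=\alpha_{i-1}$. The element $2\alpha''$ of $E$ exceeds $\alpha_{i-1}$, whence $\alpha_i\le2\alpha_{i-2}$. This gives (15).

Descend from $i_*$ by (15) to an index $i\le4$. The lemma gives $\alpha_i\le d\alpha_1$ if $i\le3$, and $\alpha_4\le\Lambda\alpha_3\le d\Lambda\alpha_1$ if $i=4$. In either case

$$1/d\le\alpha_{i_*}\le d\,\Lambda^{n/2}\alpha_1.$$

By step a) of Section I, assertion 1) follows.

### Proof of assertion 2)

Use (8) with all $d_j=d$ and any $S_0\ni1$. We already know that $\lambda_1,\dots,\lambda_h$ and $x_0,\dots,x_h$ are positive.

*Let $d\ge6$.* Take $h=2$ and $l=n-2$. Set $k_j=\Lambda/2$ for odd $j\ge3$, and $k_j=2$ otherwise.

Suppose $2\le j<l$ and $\lambda_j,x_{j-1},x_j>0$. If $\lambda_{j+1}=0$, then (14) gives

$$g_{j+1}\ge12x_j^{k_{j+1}}\gtrsim x_{j-1}^{\Lambda/(d-1)}.$$

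Since $\Lambda<d-1$, this exceeds $\delta x_{j-1}$ for large $K$, contrary to (9). By induction and (13), all $\lambda_j$ and $x_j$ are positive. Then (9) and (13) give

$$\delta x_{j-1}\le14x_j^{k_{j+1}}\qquad(2\le j<l).$$

Together with (14) for $j=1$ and $j=l$, this yields $x_l\gtrsim x_0^\omega$, where

$$\omega=\frac2{(d-1)^2k_3\cdots k_{l-1}}\le2\Lambda^{-2-(n-5)/2}\le\Lambda^{-(n-3)/2}.$$

*Let $d=4$.* Take $h=3$, $l=n-3$, and all $k_j=2$.

Suppose $3\le j<l$, the multipliers and coordinates up to index $j$ are positive, and $\lambda_{j+1}=0$. Then $B_j=0$, that is,

$$64x_j^3=(2-66x_j)x_{j-1}^2\ge x_{j-1}^2.$$

If $j=3$, this and (14) for the index 2 give $x_3^2\gtrsim x_1^{8/9}$, so $f_4>0$.

If $j\ge4$, then (9) and (13) give $14x_{j-1}^2\ge\delta x_{j-3}$ and $x_{j-3}^2\ge32x_{j-2}^3$. Therefore

$$(12x_j^2)^3\ge\frac{1728\cdot32}{64^2\cdot14^2}\,\delta^2x_{j-2}^3>(\delta x_{j-2})^3,$$

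so $f_{j+1}>0$. Both cases contradict (9). By induction, all $\lambda_j$ and $x_j$ are positive.

From (9), (13) and (14) we now have

$$x_1\gtrsim x_0^{2/3},\qquad x_2\gtrsim x_0^{4/9},\qquad x_j\gtrsim x_{j-2}^{1/2}\quad(3\le j<l),\qquad x_l\gtrsim x_{l-1}^{2/3}.$$

Since $2/3<2^{-1/2}$, it follows that $x_l\gtrsim x_0^\omega$ with $\omega=2^{-l/2}=\Lambda^{-(n-3)/2}$.

In both cases (12) gives $x_l\gtrsim K_1^{-\omega}$, and uniqueness follows as in Theorem 1. Taking equal coefficients $K_j$ shows that no number greater than $\omega$ is admissible. The theorem is proved.

**Remark.** When C₁ has several solutions, the upper estimates need not hold for all of them. Maximize $x_0$ subject to

$$x_0+(x_0-x_1)^2\le0,\qquad x_2^2-x_1\le0.$$

The only optimal point is 0. For $K_1=K_2=K$, the set $X(\mathbf K)$ is given by $x_0=x_1=1/(2K)$ and $x_2^2\le1/(2K)$. Its nearest point is at distance of order $1/K$, and its farthest at distance of order $K^{-1/2}$.

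## III. Other smooth penalties

The loss of accuracy in the examples is not caused by the quadratic form of the penalty. Replace each $K_j(f_j^+)^2$ by $\phi_j(f_j)$, where $\phi_j$ is continuously differentiable, vanishes on $(-\infty,0]$, and has positive derivative on $(0,\infty)$. As before, let $1\in S_0$.

At any maximizer sufficiently close to the origin, put $\lambda_j=\phi_j'(f_j)$ for $j\in S_0$. Relations (9)–(11) still hold, and $x_0\ge\phi_1(f_1)>0$. Nothing else about the penalty was used in comparing $x_l$ with $x_0$. Hence, in the problem of Theorem 1, every such maximizer $\bar x$ satisfies

$$|\bar x-\tilde x|\gtrsim\big[(c,\bar x)-\widetilde m\big]^{\gamma}>0,$$

with a neighborhood and a constant independent of the $\phi_j$. No choice of such penalties or of their coefficients improves the exponent relating the error in the point to the error in the value. By contrast, the nonsmooth penalty $\sum_{S_0}K_jf_j^+$ of [1, Theorem 2] solves the same problems exactly as soon as $K_1>1$ and the other coefficients are positive.
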